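# A study of distributionally robust optimization with incomplete data: on when a least conservative model exists

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic optimization problems whose $K$ i.i.d. cost vectors are observed only through sets that contain them, for example, through the total costs of adaptively chosen past decisions. The loss is bounded, each observation takes at most $m$ values, and $N\le e^K$ bounds the number of decisions and of distinguishable cost scenarios. We ask whether one model can match every procedure whose cost guarantee fails with probability at most $\eta$. First, we prove that a likelihood-ratio ambiguity set does so whenever $\ln(1/\eta)\ge 27\gamma^{-3/2}\sqrt{Km\ln N}$, up to a factor $1-\gamma$ in the safety margin and with high probability on the same data set. For i.i.d. feedback patterns and constant confidence, it needs $O(K_0^2m\ln N)$ samples to certify for a given decision what any procedure certifies with $K_0$ samples. Secondly, both bounds have the optimal worst-case order in the sample size, $m$ and $N$ when $m\ge3$ and $(44K)^9\le N\le e^{K/m}$. Thirdly, unless the polynomial hierarchy collapses, no reliable model with a polynomial-time mixed-integer linear (MILP) reformulation matches this model with polynomially many samples. Finally, suppose that reliability is required for all cost processes with a stationary mean. For a biaffine loss, a polytope as support and $V$ exact linear feedback patterns, we give an MILP model with an analogous optimality property once $\ln(1/\eta)\gg nV\ln K$.

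**Keywords:** Distributionally robust optimization; Incomplete data; Bandit feedback; Statistical optimality; Mixed-integer programming

## 1. Introduction

Data-driven distributionally robust optimization (DRO) deals with stochastic programs

$$\min_{\mathbf x\in X}J(\mathbf x,\mathbb Q^*),\qquad J(\mathbf x,\mathbb Q):=\mathbb E_{\mathbb Q}\{\ell(\mathbf x,\mathbf c)\},$$

in which the distribution $\mathbb Q^*$ of the cost vector $\mathbf c\in\mathcal S_0\subseteq\mathbb R^n$ is unknown. A DRO model returns a decision and a *certificate*, that is, a number that bounds the expected loss of this decision with high probability.

Ketkov [14] introduced such a model for incomplete data, where the $k$-th sample is only known to lie in a polytope $\mathcal S_k$. This covers interval data, semi-bandit feedback (the component costs of a past decision) and bandit feedback (its total cost). The model places a Wasserstein ball around the worst completion of the data. It has a finite-sample guarantee and, for biaffine losses, a mixed-integer linear programming (MILP) reformulation.

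No asymptotic guarantee is claimed in [14], and the model can leave most of the information unused. For instance, let $\mathcal S_0=[0,1]^n$ and $\ell=\mathbf c^\top\mathbf x$, and let every decision select $h$ items. Under bandit feedback, the worst completion of a sample charges any decision at least the observed total. The certificate therefore never falls below the average historical cost.

This leaves two questions. What is the best certificate that incomplete data can support? Can an MILP model deliver it?

### 1.1. Related literature

**Optimal models for complete data.** Van Parys et al. [22] prove that a relative entropy ball is the least conservative model with an exponentially decaying failure probability. Other decay rates and data processes are treated in [5, 19]. The underlying idea goes back to Hoeffding's theorem on likelihood-ratio tests [12]; see [9] for partially identified models. These results are asymptotic, with the problem fixed as $K\to\infty$.

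**Models for incomplete data.** The closest optimality result is due to Van Parys [21]. It is also asymptotic, and it concerns a single known noise channel and continuous competing predictors. Ren and Bidkhori [18] center an ambiguity set at a maximum likelihood estimate from missing data with finite support. Fang et al. [10] use propensity weights, and Ahadi and Paynabar [3] bound the number of projection observations needed to certify a robust optimum. Ma et al. [15] find minimax adaptive confidence intervals for a scalar mean with missing values.

**Tools.** Likelihood ambiguity sets [23] and likelihoods of set-valued data [20] are classical. Our Lemma 1 is a stratified form of Maurey's sampling argument, in the spirit of sparse mixture approximation [13]. Given that lemma, Theorem 1(i) and Theorem 2 follow standard likelihood and Hellinger arguments [24, 25]. Measuring a universal procedure against the sample size of a tailor-made one follows [1]. The hardness of marginal problems is known from [17]. Section 4.2 uses expectations of random sets as in [4], empirical likelihood duality [11], and the mixture bound of [2], proved by the volume argument of [6].

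### 1.2. Our approach and contributions

We keep the sets $\mathcal S_k$ of [14] and assume that the type of feedback is chosen before the current costs are drawn. Our ambiguity set contains all distributions under which the observed sets are nearly as likely as possible. Suppose that each observation takes at most $m$ values and that there are at most $N\le e^K$ decisions and distinguishable scenarios. The results are governed by

$$\Lambda:=\sqrt{Km\ln N}.$$

- **Optimality (Theorem 1, the main result).** If the failure probability $\eta$ satisfies $\ln(1/\eta)\gg\Lambda$, then, with high probability, no equally reliable procedure has a noticeably smaller safety margin. In contrast to [21, 22], the statement is non-asymptotic, permits adaptive data collection and imposes no regularity on the competitor. No past decision has to be repeated.
- **Sample size (Theorem 2).** For i.i.d. feedback patterns and constant confidence, the model certifies from $O(K_0^2m\ln N)$ samples any bound for a given decision that some procedure certifies from $K_0$ samples.
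- **Sharpness (Theorem 3).** For $m\ge3$ and $(44K)^9\le N\le e^{K/m}$, no procedure improves the worst-case order of either bound.
- **Computation (Theorems 4 and 5).** Unless the polynomial hierarchy collapses, no reliable MILP model has the property in Theorem 2 with any polynomial overhead. An MILP model does become nearly optimal if the guarantee must hold whenever the mean is stationary. This requires a biaffine loss, a polytope as support, $V$ linear feedback patterns and $\ln(1/\eta)\gg nV\ln K$.

Section 2 states the model. Section 3 contains the statistical results and Section 4 the computational ones.

**Notation.** We write $r:=\ln(1/\eta)$ for $\eta\in(0,1)$. Unless indicated otherwise, $k$ ranges over $\{1,\dots,K\}$. The letter $C$ denotes absolute constants.

## 2. Problem formulation

Except in Section 4.2, we make the following assumptions.

- **A1.** The set $X$ is finite, $\mathcal S_0$ is a Borel set, and each $\ell(\mathbf x,\cdot)$ is a bounded Borel function.
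- **A2.** A finite family of *patterns* is given. Each pattern is a partition of $\mathcal S_0$ into at most $m\ge2$ Borel *cells*. A *scenario* is a nonempty cell of the common refinement of all patterns. The number of scenarios and $|X|$ are at most $N$, where $2\le N\le e^K$.
- **A3.** The vectors $\mathbf c^{(1)},\dots,\mathbf c^{(K)}$ are i.i.d. with distribution $\mathbb Q^*$. A *policy* selects the pattern $\varphi_k$ from the earlier observations and its own independent randomness. The $k$-th observation consists of $\varphi_k$ and its cell $\mathcal S_k$ containing $\mathbf c^{(k)}$.

Assumption A2 implies $\Lambda\ge\ln N$ and $\Lambda>1.1$.

For bandit feedback with binary costs and decisions of at most $h$ items, we may take $m=h+1$ and $N=2^n$. For continuous costs with totals recorded in $m$ intervals, scenarios are unions of faces of an arrangement of at most $m|X|$ hyperplanes, so $N=(2m|X|+1)^n$ suffices. In both cases $\ln N$ is polynomial in $n$ and $\ln m$. Discretized semi-bandit and interval data also fit A2, although $m$ is then exponential in the number of observed components.

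**Definition 1.** A *procedure* is a possibly randomized map from the data to a pair $(\hat{\mathbf x},\hat u)\in X\times\mathbb R$. For a given policy, it is *$\eta$-reliable* if $\Pr_{\mathbb Q}\{\hat u<J(\hat{\mathbf x},\mathbb Q)\}\le\eta$ for every distribution $\mathbb Q$ on $\mathcal S_0$. Its *safety margin* is $\hat u-J(\hat{\mathbf x},\mathbb Q^*)$.

A competing procedure may know the policy, use unlimited computation and be designed for the particular $\mathbb Q^*$, provided that it is reliable for all distributions.

Define the likelihood and the ambiguity set by

$$L(\mathbb Q):=\prod_k\mathbb Q(\mathcal S_k),\qquad \mathcal Q:=\Big\{\mathbb Q:\ L(\mathbb Q)\ge e^{-\rho}\max_{\mathbb Q'}L(\mathbb Q')\Big\},\qquad\rho:=r+4\Lambda .$$

Our model is

$$\min_{\mathbf x\in X}U(\mathbf x),\qquad U(\mathbf x):=\sup_{\mathbb Q\in\mathcal Q}J(\mathbf x,\mathbb Q).\tag{LR}$$

It uses the data only through the sets $\mathcal S_k$ and needs no knowledge of the policy.

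## 3. Solution approach

### 3.1. General case

The analysis has two steps. We first replace the data-dependent worst-case distribution by a member of a small fixed family, without decreasing the expected loss. We then apply a change of measure to each member of that family.

Let $\Omega$ be the set of scenarios. A distribution $\mathbb Q$ induces a probability vector $q$ on $\Omega$, and $q^*$ denotes the vector of $\mathbb Q^*$. By A3, the probability of a data set equals $L(q)$ times a factor that does not depend on $q$. Hence, for every event $\mathcal E$, every fixed $q$ and every real $a$,

$$\Pr\nolimits_{q^*}\{\mathcal E,\ L(q)\ge e^{-a}L(q^*)\}\le e^{a}\Pr\nolimits_q\{\mathcal E\}.\tag{1}$$

Put $\bar J(\mathbf x,q):=\sum_{\omega\in\Omega}q_\omega\sup_{\mathbf c\in\omega}\ell(\mathbf x,\mathbf c)$. This is the supremum of $J(\mathbf x,\mathbb Q)$ over the distributions inducing $q$. Thus $U(\mathbf x)$ is the maximum of $\bar J(\mathbf x,q)$ over the vectors induced by $\mathcal Q$. All distributions inducing $q$ generate the same data law. Letting $J(\mathbf x,\mathbb Q)$ increase to $\bar J(\mathbf x,q)$, we see that every $\eta$-reliable procedure satisfies

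$$\Pr\nolimits_q\{\hat{\mathbf x}=\mathbf x,\ \hat u<\bar J(\mathbf x,q)\}\le\eta\qquad\text{for all }\mathbf x\text{ and }q.\tag{2}$$

For an integer $t\ge1$, let $\Delta_t$ be the set of probability vectors on $\Omega$ whose entries are multiples of $1/t$. Then $|\Delta_t|\le N^t$.

**Lemma 1.** *For any probability vector $q$, function $f:\Omega\to\mathbb R$, sets $\mathcal S_k\subseteq\Omega$ and numbers $b_k\ge0$, there is $\hat q\in\Delta_t$ such that*

$$\sum_\omega\hat q_\omega f(\omega)\ge\sum_\omega q_\omega f(\omega)\qquad\text{and}\qquad\prod_k\Big(\hat q(\mathcal S_k)+b_k+\frac2t\Big)\ge\prod_k\big(q(\mathcal S_k)+b_k\big).$$

*Proof.* Order $\Omega$ by increasing $f$, and let $\xi:(0,1]\to\Omega$ be the quantile map of $q$. Thus $\xi$ maps the uniform distribution to $q$, and $f\circ\xi$ is nondecreasing. For $i=2,\dots,t$, draw $\theta_i$ independently and uniformly from $((i-1)/t,i/t]$. Put $\theta_{t+1}=1$, and let $\hat q$ be the empirical distribution of $\xi(\theta_2),\dots,\xi(\theta_{t+1})$.

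For $i=1,\dots,t$, monotonicity gives $f(\xi(\theta_{i+1}))\ge t\int_{(i-1)/t}^{i/t}f\circ\xi$. So the first inequality holds for every realization.

Fix $k$, and let $Z$ count the indices $i\in\{2,\dots,t\}$ with $\xi(\theta_i)\in\mathcal S_k$. Then $Z\le t\hat q(\mathcal S_k)$ and $\mathbb EZ\ge tq(\mathcal S_k)-1$. Since $Z$ is a sum of independent Bernoulli variables, $\mathbb E z^Z\le e^{-(1-z)\mathbb EZ}$ for $z\in[0,1]$. Using also $z\le e^{-(1-z)}$, we obtain

$$\mathbb E\frac1{Z+tb_k+2}=\int_0^1z^{tb_k+1}\,\mathbb Ez^Z\,dz\le\int_0^1e^{-(1-z)(tb_k+1+\mathbb EZ)}dz\le\frac1{tb_k+1+\mathbb EZ}.$$

Therefore each ratio $(q(\mathcal S_k)+b_k)/(\hat q(\mathcal S_k)+b_k+2/t)$ has expectation at most $1$. For some realization, the average of these $K$ ratios is at most $1$. By the arithmetic–geometric mean (AM–GM) inequality, so is their product. ∎

A sparse vector may give zero probability to an observed cell, in which case (1) says nothing. We repair this by mixing with $q^*$. For $\gamma\in(0,1)$, write $\hat q_\gamma:=(1-\gamma)\hat q+\gamma q^*$.

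**Lemma 2.** *Let A1–A3 hold, $\gamma\in(0,1)$, $s>0$ and $t=\lceil\sqrt{2Km/(\gamma\ln N)}\,\rceil$. Then $\ln|\Delta_t|\le(\sqrt{2/\gamma}+1)\Lambda$. With probability at least $1-e^{-s}$, for every $\mathbf x\in X$ there is $\hat q\in\Delta_t$ such that*

$$\bar J(\mathbf x,\hat q)\ge U(\mathbf x)\quad\text{and}\quad L(\hat q_\gamma)\ge e^{-a}L(q^*),\qquad a:=(1-\gamma)\rho+\sqrt{2/\gamma}\,\Lambda+s .$$

*Proof.* The first claim follows from $t\ln N\le\sqrt{2/\gamma}\,\Lambda+\ln N$. Define

$$W:=\prod_k\Big(1+\frac{2}{t\gamma\,q^*(\mathcal S_k)}\Big).$$

Given the past and $\varphi_k$, the expectation of $1/q^*(\mathcal S_k)$ is the number of cells of $\varphi_k$ with positive probability, which is at most $m$. Hence $\mathbb EW\le e^{2Km/(t\gamma)}\le e^{\sqrt{2/\gamma}\,\Lambda}$. By Markov's inequality, $\ln W\le\sqrt{2/\gamma}\,\Lambda+s$ with probability at least $1-e^{-s}$.

Fix $\mathbf x$, and let $q$ attain $U(\mathbf x)$, so that $L(q)\ge e^{-\rho}L(q^*)$. Apply Lemma 1 with $f(\omega)=\sup_{\mathbf c\in\omega}\ell(\mathbf x,\mathbf c)$ and $b_k=\gamma q^*(\mathcal S_k)/(1-\gamma)$. It gives $\hat q$ with $\bar J(\mathbf x,\hat q)\ge U(\mathbf x)$ and

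$$W L(\hat q_\gamma)\ge\prod_k\Big(\hat q_\gamma(\mathcal S_k)+\frac2t\Big)\ge\prod_k\big((1-\gamma)q(\mathcal S_k)+\gamma q^*(\mathcal S_k)\big)\ge L(q)^{1-\gamma}L(q^*)^\gamma .$$

The first inequality uses $\hat q_\gamma\ge\gamma q^*$. The second follows from Lemma 1 multiplied by $(1-\gamma)^K$, and the third is AM–GM. The right-hand side is at least $e^{-(1-\gamma)\rho}L(q^*)$, which proves the lemma. ∎

**Theorem 1.** *Let A1–A3 hold, with any policy and any $\mathbb Q^*$.*

*(i) With probability at least $1-\eta$, we have $\mathbb Q^*\in\mathcal Q$. In particular, (LR) is $\eta$-reliable.*

*(ii) Let $\gamma\in(0,1)$ and $\ln(1/\eta)\ge27\gamma^{-3/2}\Lambda$. Then every $\eta$-reliable procedure $(\hat{\mathbf x},\hat u)$ satisfies*

$$\hat u-J(\hat{\mathbf x},\mathbb Q^*)\ \ge\ (1-\gamma)\big(U(\hat{\mathbf x})-J(\hat{\mathbf x},\mathbb Q^*)\big)\tag{3}$$

*with probability at least $1-2\eta^{\gamma/3}$.*

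*Proof.* (i) Take $t=\lceil\sqrt{2Km/\ln N}\,\rceil$. Lemma 1 with $b_k=0$ yields

$$\frac{\max_qL(q)}{L(q^*)}\le\sum_{\hat q\in\Delta_t}\prod_k\frac{\hat q(\mathcal S_k)+2/t}{q^*(\mathcal S_k)}.$$

Given the past and $\varphi_k$, the $k$-th factor has expectation at most $1+2m/t$. So the left-hand side has expectation at most

$$\exp(t\ln N+2Km/t)\le\exp(2\sqrt2\Lambda+\ln N)\le e^{4\Lambda}.$$

By Markov's inequality, it exceeds $e^\rho$ with probability at most $\eta$.

(ii) Apply Lemma 2 with $s=\gamma r/3$. Suppose that its conclusion holds and (3) fails. For $\mathbf x=\hat{\mathbf x}$ and the corresponding $\hat q$, we have

$$\hat u<(1-\gamma)U(\mathbf x)+\gamma J(\mathbf x,\mathbb Q^*)\le\bar J(\mathbf x,\hat q_\gamma).$$

Thus, for some pair $(\mathbf x,\hat q)\in X\times\Delta_t$, the event

$$\{\hat{\mathbf x}=\mathbf x,\ \hat u<\bar J(\mathbf x,\hat q_\gamma),\ L(\hat q_\gamma)\ge e^{-a}L(q^*)\}$$

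occurs. For each fixed pair, (1) and (2) bound its probability by $e^a\eta$. Moreover,

$$\ln\big(|X|\,|\Delta_t|\,e^a\eta\big)\le\big(6+2\sqrt{2/\gamma}\big)\Lambda+s-\gamma r\le\frac{9\Lambda}{\sqrt\gamma}-\frac{2\gamma r}3\le-\frac{\gamma r}3 .$$

Adding the failure probability $e^{-s}=\eta^{\gamma/3}$ of Lemma 2 completes the proof. ∎

On the event (3), the optimal value of (LR) exceeds the competitor's certificate by at most $\gamma/(1-\gamma)$ times the competitor's own margin. Procedures that discard uninformative samples are among the competitors, so such samples cannot hurt (LR) by more than this amount.

For the failure probability $\eta=e^{-\varepsilon K}$ considered in [22], part (ii) applies once $K\ge729\,m\ln N/(\varepsilon^2\gamma^3)$. For bandit feedback with binary costs, this is a sample size of order $hn/(\varepsilon^2\gamma^3)$.

### 3.2. The case of i.i.d. patterns

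Theorem 1(ii) requires high confidence. At ordinary confidence levels, we compare sample sizes.

**Theorem 2.** *Let A1–A3 hold, with patterns drawn i.i.d. from a distribution $\nu$. Fix $\mathbf x\in X$ and $u\in\mathbb R$. Suppose that some $\frac14$-reliable procedure using $K_0$ samples satisfies $\Pr_{\mathbb Q^*}\{\hat{\mathbf x}=\mathbf x,\ \hat u\le u\}\ge\frac34$. If*

$$K\ge C\big(K_0^2\,m\ln N+K_0\ln(1/\eta)\big),$$

*then $U(\mathbf x)\le u$ with probability at least $1-\eta$.*

*Proof.* The squared Hellinger distance between the laws of one observation under $q$ and $q^*$ is

$$H^2(q):=\frac12\sum_\varphi\nu(\varphi)\sum_{\mathcal S\in\varphi}\Big(\sqrt{q(\mathcal S)}-\sqrt{q^*(\mathcal S)}\Big)^2 .$$

Let $\bar J(\mathbf x,\hat q)>u$. By (2), the event $\{\hat{\mathbf x}=\mathbf x,\hat u\le u\}$ has probability at most $\frac14$ under $\hat q$. So the laws of $K_0$ observations under $\hat q$ and $q^*$ are at total variation distance at least $\frac12$. The square of this distance is at most $1-(1-H^2(\hat q))^{2K_0}\le2K_0H^2(\hat q)$. Hence $H^2(\hat q)\ge1/(8K_0)$.

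For $y,z\ge0$ we have $|\sqrt y-\sqrt z|\le4|\sqrt{(y+z)/2}-\sqrt z|$. It follows that $H^2(\hat q_{1/2})\ge1/(128K_0)$. Since $\sqrt{L(\hat q_{1/2})/L(q^*)}$ has expectation $(1-H^2(\hat q_{1/2}))^K$, Markov's inequality gives

$$\Pr\nolimits_{q^*}\{L(\hat q_{1/2})\ge e^{-a}L(q^*)\}\le\exp\Big(\frac a2-\frac K{128K_0}\Big).$$

Now apply Lemma 2 with $\gamma=\frac12$ and $s=r+\ln2$, so that $\ln|\Delta_t|\le3\Lambda$ and $a=4\Lambda+\frac32r+\ln2$. A union bound yields

$$\Pr\{U(\mathbf x)>u\}\le\frac\eta2+\exp\Big(5\Lambda+\frac34r+\frac{\ln2}2-\frac K{128K_0}\Big).$$

This is at most $\eta$ if $K\ge256K_0(3\Lambda+r)$, which the hypothesis ensures for $C=1536^2$. ∎

The proof also gives consistency. Let $J^\sharp(\mathbf x):=\max\{\bar J(\mathbf x,q):H^2(q)=0\}$ be the worst expected loss compatible with the law of the data. For $u>J^\sharp(\mathbf x)$, compactness bounds $H^2$ away from zero on $\{q:\bar J(\mathbf x,q)\ge u\}$, which is all that the proof needs. Also, $U(\mathbf x)\ge J^\sharp(\mathbf x)$ whenever $\mathbb Q^*\in\mathcal Q$. Thus, for a fixed instance, $U(\mathbf x)\to J^\sharp(\mathbf x)$ in probability if $r\to\infty$ and $r/K\to0$.

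### 3.3. The case of low confidence

We now show that no procedure improves the order of these bounds. The construction uses the following consequence of the Gilbert–Varshamov argument.

**Lemma 3.** *Let $D\ge1$ and $d=\lfloor D/10\rfloor$. There are nonempty sets $\mathcal C_0,\mathcal C_1\subseteq\{0,1\}^D$ with two properties. Any word of $\mathcal C_0$ differs from any word of $\mathcal C_1$ in more than $D/10$ positions. For a uniformly random word of either set, any $d$ positions are independent fair bits.*

*Proof.* A Hamming ball of radius $d$ has at most $2^{0.47D}$ elements. Take an inclusion-maximal linear code $\mathcal D\subseteq\mathbb F_2^D$ with no nonzero word of weight at most $d$. By maximality, the balls of radius $d$ around its words cover $\mathbb F_2^D$. Hence $\mathcal C_0:=\mathcal D^\perp$ has at most $2^{0.47D}$ words, and the balls around them miss some word $\mathbf z$. Put $\mathcal C_1:=\mathcal C_0+\mathbf z$, which gives the first property.

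The projection of $\mathcal C_0$ to any $d$ positions is onto, since otherwise $\mathcal D=\mathcal C_0^\perp$ would contain a nonzero word supported there. This gives the second property. ∎

**Theorem 3.** *Let $m\ge3$ and $(44K)^9\le N\le e^{K/m}$. There is an instance satisfying A1–A3, with one decision, a $\{0,1\}$-valued loss and i.i.d. patterns, and there is an integer $G\le32K/\Lambda$ with the following property. For every $\frac14$-reliable procedure using $K$ samples, there is a distribution $\mathbb Q^*$ with zero expected loss such that:*

*(i) the procedure returns $\hat u\ge1$ with probability at least $\frac12$;*

*(ii) for all $K_0\ge1$ and $\eta\in(0,1)$, some $\eta$-reliable procedure using $K_0$ samples returns $10G\ln(1/\eta)/K_0$ almost surely.*

*Proof.* Put $B=\lfloor(m-1)/2\rfloor$, $D=\lfloor\ln N\rfloor$ and $G=\lceil10\sqrt{K/(BD)}\,\rceil$. We have $B\ge m/4$, $D\ge\frac12\ln N$ and $K\ge BD$. Therefore

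$$G\le11\sqrt{K/(BD)}\le32K/\Lambda,\qquad GB\le11K,\qquad D\ge8\ln(44K).$$

Let $\mathcal S_0$ consist of the triples $(g,j,\mathbf w)$ with $g\in\{1,\dots,G\}$, $j\in\{1,\dots,B\}$ and $\mathbf w\in\mathcal C_0\cup\mathcal C_1$. It has at most $11K\cdot2^D\le N$ elements. The loss equals $y$ when $\mathbf w\in\mathcal C_y$.

Patterns are indexed by pairs $(g,i)$ with $1\le i\le D$ and are drawn uniformly. If the first coordinate of the sample is $g$, pattern $(g,i)$ reveals $j$ and $w_i$. Otherwise, it reveals only that the first coordinate differs from $g$. It has at most $2B+1\le m$ cells.

A *table of type $y$* assigns a word $\mathbf w^{g,j}\in\mathcal C_y$ to each pair $(g,j)$. It defines the uniform distribution on the points $(g,j,\mathbf w^{g,j})$, whose expected loss is $y$.

(i) Draw a table of type $y$ with independent uniform entries. Say that an observation *hits* $(g,j)$ if the sample begins with $(g,j)$ and the pattern has first index $g$. The number of hits of a pair is binomial with mean $K/(G^2B)\le D/100$. It exceeds $d$ with probability at most

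$$\Big(\frac{eD/100}{d+1}\Big)^{d+1}\le(e/10)^{D/10}\le e^{-D/8}.$$

So, with probability at least $1-GBe^{-D/8}\ge\frac34$, every pair has at most $d$ hits.

Condition on the patterns and on the first two coordinates of all samples, whose joint law does not depend on the table. If every pair has at most $d$ hits, Lemma 3 shows that the distinct revealed bits are independent and fair for both values of $y$. Hence the data laws averaged over tables of type $0$ and of type $1$ are within $\frac14$ in total variation.

For each table of type $1$, reliability gives $\hat u\ge1$ with probability at least $\frac34$. Consequently, $\hat u\ge1$ with probability at least $\frac12$ for some table of type $0$. Let $\mathbb Q^*$ be its distribution.

(ii) Return $u:=10G\ln(1/\eta)/K_0$ if all revealed bits agree with this table, and return $1$ otherwise. Under $\mathbb Q^*$ the output is $u$.

By Lemma 3, any sample with loss $1$ reveals a disagreeing bit with probability at least $1/(10G)$. Under a distribution with expected loss above $u$, no disagreement is seen with probability at most $e^{-K_0u/(10G)}=\eta$. So the procedure is $\eta$-reliable. ∎

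Take $K_0=K$ and $\eta\le\frac14$. For every $\eta$-reliable procedure, there are then a distribution and an equally reliable competitor whose margin is smaller by a factor of at least $\Lambda/(320r)$, with probability at least $\frac12$. In the stated range, a least conservative model thus always exists for $r\gg\Lambda$ and need not exist for $r\ll\Lambda$.

Next, take $\eta=\frac14$ and $K_0=28G$. The competitor certifies the bound $\frac12$, whereas the given procedure fails to do so with $K\ge K_0^2m\ln N/896^2$ samples. This matches Theorem 2.

**Remark.** The order $\sqrt K$ persists for exact totals of binary costs and a linear loss. For large $K$, take $B=1$ and $N=(44K)^9$ above, and put $\kappa=\lceil\log_2(10K)\rceil$ and $l=\lceil\log_2G\rceil$. Encode each sample $(g,\mathbf w)$, with fresh randomness, by $n=O(\ln^2K)$ binary costs:

- One item carries the loss.
- Each $w_i$ has $\kappa$ items, which are uniform subject to having parity $w_i$.
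- Each of the $l$ binary digits of $g-1$ has a block of $3\kappa$ items for each of its two possible values. The block of the actual value consists of ones. The other block has $\kappa$ fair bits and $2\kappa$ zeros.

Let $\mathcal S_0$ be the set of all such encodings. Pattern $(g,i)$ reports the total over the items of $w_i$ and the $l$ blocks that match $g$.

If the sample has first coordinate $g$, the total is at least $3\kappa l$, its law depends only on $w_i$, and it determines $w_i$. Otherwise, the total is below $3\kappa l$. In that case $\mathbf w$ enters its generating function only through the term $\pm(1-z^2)^\kappa/4^\kappa$, multiplied by a probability generating function. Its law is therefore within $2^{-\kappa-1}$ in total variation of a law that does not involve $\mathbf w$. The proof above applies with $\frac12-K2^{-\kappa}\ge\frac25$ in place of $\frac12$ in (i).

## 4. Computational complexity

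### 4.1. The case of i.i.d. costs

The inner problem of (LR) is convex, but it has one variable per scenario. We show that a compact reformulation is unlikely to exist, both for (LR) and for any model of comparable statistical quality.

Call a procedure *MILP-representable* if a possibly randomized polynomial-time algorithm maps the instance and the data to a rational minimization MILP with optimal value $\hat u$. This includes the model of [14] and every polynomial-time procedure.

A *sorting instance* has $X=\{\mathbf x\in\{0,1\}^n:\|\mathbf x\|_1=7\}$, $\mathcal S_0=[0,1]^n$ and $\ell=\mathbf c^\top\mathbf x$. Past decisions are drawn uniformly and independently from a given list of at most $n$ elements of $X$. A total is reported exactly if it is an integer, and otherwise by the two consecutive integers that enclose it. We may take $m=15$ and $N=15^n$.

**Theorem 4.** *There is a family $\mathcal I$ of sorting instances, each with a distribution $\mathbb Q^*$, such that:*

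*(i) On every member of $\mathcal I$, each listed decision has expected cost at least $1$. For $\eta=\frac13$ and $K\ge Cn^3$, the optimal value of (LR) is at most $\frac12$ with probability at least $\frac23$.*

*(ii) Suppose that the polynomial hierarchy does not collapse. Let an MILP-representable procedure be $\frac13$-reliable on all sorting instances, and let $K=p(n)$ for a polynomial $p$. Then $\Pr\{\hat u<1\}<\frac23$ on infinitely many members of $\mathcal I$.*

*Proof.* Given a graph, introduce a variable $s$ and, for each color $j\in\{1,2,3\}$, variables $z_{v,j}$ for the vertices and $z_{vw,j}$ for the edges. Consider the equations

$$z_{v,1}+z_{v,2}+z_{v,3}+s=1,\qquad z_{v,j}+z_{w,j}+z_{vw,j}+s=1\tag{4}$$

for all vertices $v$, edges $vw$ and colors $j$. The only binary solution with $s=1$ is $\mathbf z=\mathbf 0$. The binary solutions with $s=0$ correspond to proper 3-colorings.

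Create one item for $s$, seven padding items, and a $2\times2$ array of items $z^{00},z^{01},z^{10},z^{11}$ for each variable $z$. The listed decisions and their *admissible* totals are as follows.

| Items | Padding items | Admissible totals |
|---|---|---|
| none | 7 | 7 |
| $z^{00},z^{01},z^{10},z^{11}$ | 3 | 4 |
| $z^{00},z^{01}$ | 5 | 5, 6 |
| $z^{00},z^{10}$ | 5 | 5, 6 |
| $s$, and $z^{01},z^{10}$ for the three variables $z$ of an equation in (4) | 0 | 1 |

The list has at most $n$ entries.

For a binary solution of (4), define a distribution as follows. Padding items cost $1$, and item $s$ costs the value of $s$. For each variable $z$, draw a fair bit $\beta$. The item in row $\beta$ and column $\beta\oplus z$ costs $1$, and the other three cost $0$. The off-diagonal costs of the array then add up to $z$, and each listed total is uniform on its admissible values.

Thus all binary solutions, and all mixtures of them, generate the same data law. This law can be sampled in polynomial time with negligible error. Let $\mathbb Q^*$ correspond to $\mathbf z=\mathbf 0$, and let $\mathcal I$ consist of the instances obtained from graphs that are not 3-colorable.

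(i) All admissible totals are at least $1$. Suppose that $\mathbf c\in[0,1]^n$ has admissible totals for all listed decisions. Then the padding items cost $1$. Each array has total cost $1$, concentrated in one row and in one column, and hence in one item. So the off-diagonal sums are binary, and together with $c_s$ they solve (4). This forces $c_s$ to be binary as well. As the graph is not 3-colorable, all off-diagonal costs vanish.

Let $\mathbf x^\circ$ select seven off-diagonal items. Consider the procedure that uses $K_0=20n$ samples and returns $(\mathbf x^\circ,\frac12)$ if all totals are admissible, and $(\mathbf x^\circ,7)$ otherwise. If $J(\mathbf x^\circ,\mathbb Q)>\frac12$, then $\mathbf c^\top\mathbf x^\circ>0$ with probability above $\frac1{14}$. Each observation is then inadmissible with probability above $1/(14n)$. The procedure therefore fails with probability at most $e^{-10/7}<\frac14$. Under $\mathbb Q^*$ it always returns $\frac12$, so Theorem 2 gives (i).

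(ii) Suppose that the graph is 3-colorable. Mix, with equal weights, the distributions of $\mathbf z=\mathbf 0$ and of the six color permutations of a proper coloring. Each variable $z$ equals $1$ in exactly two of these seven solutions. So the off-diagonal items and item $s$ have mean $\frac17$, and the diagonal items have mean $\frac5{14}$. Every decision in $X$ then has expected cost at least $1$. Reliability for this mixture gives $\Pr\{\hat u<1\}\le\frac13$.

Assume that $\Pr\{\hat u<1\}\ge\frac23$ on all but finitely many members of $\mathcal I$. Given a graph, a verifier samples the data and builds the MILP using public random bits. A prover then supplies a feasible point with objective value below $1$, which can be chosen of polynomial size whenever one exists. After the finitely many exceptions are hard-wired, this is an Arthur–Merlin protocol for non-3-colorability. Hence $\mathrm{coNP}\subseteq\mathrm{AM}$. By [7], this inclusion implies that the polynomial hierarchy collapses. ∎

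Only distributions with integer totals enter the proof of (ii), so it also holds when all totals are reported exactly.

### 4.2. The case of a stationary mean

The reduction relies on all patterns seeing the same joint distribution. We now consider a decision-maker who trusts only that the mean stays the same, and replace A1–A3 by the following assumption.

- **A4.** The set $X$ is linear mixed-integer, $\ell$ is biaffine and $\mathcal S_0$ is a polytope. Matrices $\mathbf A_1,\dots,\mathbf A_V$ are given. A policy as in A3 selects an index $v_k$, and the observation consists of $v_k$ and $\mathcal S_k=\{\mathbf c\in\mathcal S_0:\mathbf A_{v_k}\mathbf c=\mathbf A_{v_k}\mathbf c^{(k)}\}$.

This includes exact semi-bandit and bandit feedback with continuous costs. A cost process in $\mathcal S_0$ has *stationary mean* $\boldsymbol\mu$ if each $\mathbf c^{(k)}$ has conditional mean $\boldsymbol\mu$ given the past and $v_k$. A procedure is *$\eta$-reliable in the mean* if $\Pr\{\hat u<\ell(\hat{\mathbf x},\boldsymbol\mu)\}\le\eta$ for every $\boldsymbol\mu$ and every such process.

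Let $\mathcal K_v=\{k:v_k=v\}$ and $K_v=|\mathcal K_v|$. For $\boldsymbol\mu\in\mathcal S_0$, let $T(\boldsymbol\mu)$ be the minimum of $-\sum_k\ln(K_{v_k}p_k)$ over all $\mathbf p\ge\mathbf0$ such that

$$\sum_{k\in\mathcal K_v}p_k\le1,\qquad\boldsymbol\mu\in\sum_{k\in\mathcal K_v}p_k\mathcal S_k+\Big(1-\sum_{k\in\mathcal K_v}p_k\Big)\mathcal S_0\qquad\text{for all }v.\tag{5}$$

In words, the samples of every pattern must be completed and reweighted to a common mean. If $\mathcal S_k=\{\mathbf c:\mathbf B\mathbf c\le\mathbf b\}$, then $\mathbf y\in p_k\mathcal S_k$ is the linear condition $\mathbf B\mathbf y\le p_k\mathbf b$. So (5) has a linear description of polynomial size, and $T$ is convex.

Put $\Gamma:=nV\ln(K+1)+1$. Take any compact set $\mathcal M$, depending measurably on the data, with $\{T\le r+\Gamma\}\subseteq\mathcal M\subseteq\{T\le r+\Gamma+1\}$. With the convention $\max\emptyset=-\infty$, the model is

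$$\min_{\mathbf x\in X}U_{\mathcal M}(\mathbf x),\qquad U_{\mathcal M}(\mathbf x):=\max_{\boldsymbol\mu\in\mathcal M}\ell(\mathbf x,\boldsymbol\mu).\tag{EL}$$

For a polytope $F$ and a point $\boldsymbol\mu$ in its relative interior, define

$$\psi_{\boldsymbol\lambda}(\mathcal S):=\min_{\mathbf c\in\mathcal S}\big(1+\boldsymbol\lambda^\top(\mathbf c-\boldsymbol\mu)\big),\qquad\mathcal B:=\{\boldsymbol\lambda\in\operatorname{span}(F-\boldsymbol\mu):\psi_{\boldsymbol\lambda}(F)\ge0\}.$$

The set $\mathcal B$ is compact and convex. We use the following standard fact: the expectations of the measurable selections of an integrably bounded random compact convex set in $\mathbb R^n$ form a compact convex set [16, Chapter 2].

**Lemma 4.** *Let $\mathcal S$ be a random nonempty compact convex subset of $F$. There is $\boldsymbol\lambda^*\in\mathcal B$ such that $\psi:=\psi_{\boldsymbol\lambda^*}(\mathcal S)$ is almost surely positive and $\alpha:=\mathbb E\{1/\psi\}\le1$. Moreover,*

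$$\boldsymbol\mu=\mathbb E\{\sigma(\mathcal S)/\psi\}+(1-\alpha)\mathbf c_0\tag{6}$$

*for some measurable selection $\sigma(\mathcal S)\in\mathcal S$ and some $\mathbf c_0\in F$.*

*Proof.* The function $\boldsymbol\lambda\mapsto\mathbb E\ln\psi_{\boldsymbol\lambda}(\mathcal S)$ is bounded above and upper semicontinuous on $\mathcal B$, and it vanishes at $\mathbf0$. Let $\boldsymbol\lambda^*$ be a maximizer. Then $\ln\psi$ is integrable, so $\psi>0$ almost surely.

Take $\boldsymbol\lambda\in\mathcal B$ and $\varepsilon\in(0,\frac12)$. Since $\psi_{\boldsymbol\lambda}$ is concave in $\boldsymbol\lambda$, optimality implies

$$\mathbb E\big\{\varepsilon^{-1}\ln\big(1-\varepsilon+\varepsilon\psi_{\boldsymbol\lambda}(\mathcal S)/\psi\big)\big\}\le0.$$

The integrand is at least $-2$. Letting $\varepsilon\to0$, Fatou's lemma gives $\mathbb E\{\psi_{\boldsymbol\lambda}(\mathcal S)/\psi\}\le1$. The choice $\boldsymbol\lambda=\mathbf0$ shows that $\alpha\le1$.

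The possible right-hand sides of (6) form a compact convex set $Z\subseteq F$. If $\boldsymbol\mu\notin Z$, some $\boldsymbol\lambda\in\operatorname{span}(F-\boldsymbol\mu)$ satisfies $\boldsymbol\lambda^\top(\mathbf z-\boldsymbol\mu)>0$ on $Z$. As $\boldsymbol\mu$ is relatively interior, we can scale $\boldsymbol\lambda$ so that $\psi_{\boldsymbol\lambda}(F)=0$. Choosing $\sigma(\mathcal S)$ and $\mathbf c_0$ to minimize $\boldsymbol\lambda^\top\mathbf c$ gives $\mathbf z\in Z$ with

$$\boldsymbol\lambda^\top(\mathbf z-\boldsymbol\mu)=\mathbb E\{(\psi_{\boldsymbol\lambda}(\mathcal S)-1)/\psi\}-(1-\alpha)=\mathbb E\{\psi_{\boldsymbol\lambda}(\mathcal S)/\psi\}-1\le0,$$

a contradiction. ∎

**Theorem 5.** *Let A4 hold, and let $R(\mathbf x):=\max_{\mathcal S_0}\ell(\mathbf x,\cdot)-\min_{\mathcal S_0}\ell(\mathbf x,\cdot)$.*

*(i) For rational input and a suitable $\mathcal M$, model (EL) has an MILP reformulation of size polynomial in the input size and $r$.*

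*(ii) For every process with stationary mean $\boldsymbol\mu$, we have $\boldsymbol\mu\in\mathcal M$ with probability at least $1-\eta$. In particular, (EL) is $\eta$-reliable in the mean.*

*(iii) Let the costs be i.i.d. from $\mathbb Q^*$ with mean $\boldsymbol\mu^*$. Let $\gamma\in(0,1)$ and $r\ge9\Gamma/\gamma$. Every procedure that is $\eta$-reliable in the mean satisfies*

$$\hat u-\ell(\hat{\mathbf x},\boldsymbol\mu^*)\ge(1-\gamma)\big(U_{\mathcal M}(\hat{\mathbf x})-\ell(\hat{\mathbf x},\boldsymbol\mu^*)\big)-\frac{R(\hat{\mathbf x})}{K+1}\tag{7}$$

*with probability at least $1-2\eta^{\gamma/3}$.*

*Proof.* (i) Put $z_k=K_{v_k}p_k$. By (5), $\sum_kz_k\le K$, so $\sum_{j\ne k}\ln z_j\le\sum_{j\ne k}(z_j-1)\le1$. Hence $\sum_k\ln z_k\ge-r-\Gamma$ forces every $z_k\ge z_0$, where $z_0$ is the largest power of two not exceeding $e^{-r-\Gamma-1}$.

Interpolation on a geometric grid, followed by rounding, gives a rational concave piecewise linear function $g$ of polynomial size with $\ln z-\frac1{2K}\le g(z)\le\ln z$ on $[z_0,K]$. Choose a rational $\tau\in[r+\Gamma+\frac12,r+\Gamma+1]$. Let $\mathcal M$ consist of the $\boldsymbol\mu$ for which (5), $z_k\ge z_0$ and $\sum_kg(z_k)\ge-\tau$ are feasible. This set satisfies the required inclusions.

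Now $U_{\mathcal M}(\mathbf x)$ is the value of a linear program whose objective coefficients are affine in $\mathbf x$. Its dual, combined with $\mathbf x\in X$, is the required MILP.

(ii) Let $F$ be the face of $\mathcal S_0$ containing $\boldsymbol\mu$ in its relative interior. Almost surely, all samples lie in $F$. For $\boldsymbol\lambda=(\boldsymbol\lambda_1,\dots,\boldsymbol\lambda_V)\in\mathcal B^V$, put

$$\Psi(\boldsymbol\lambda):=\prod_k\big(1+\boldsymbol\lambda_{v_k}^\top(\mathbf c^{(k)}-\boldsymbol\mu)\big).$$

For each fixed $\boldsymbol\lambda$, this variable is nonnegative and has expectation $1$.

For each $v$ with $K_v>0$, apply Lemma 4 to the empirical distribution of the singletons $\{\mathbf c^{(k)}\}$, $k\in\mathcal K_v$, to obtain $\boldsymbol\lambda^*_v$. Put $\boldsymbol\lambda_v^*=\mathbf0$ for the other $v$. The weights $p_k=1/(K_v\psi_{\boldsymbol\lambda_v^*}(\{\mathbf c^{(k)}\}))$ satisfy (5), so $e^{T(\boldsymbol\mu)}\le\Psi(\boldsymbol\lambda^*)$.

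On the set $(K\boldsymbol\lambda^*+\mathcal B^V)/(K+1)$ we have $\Psi\ge(\frac K{K+1})^K\Psi(\boldsymbol\lambda^*)\ge\Psi(\boldsymbol\lambda^*)/e$. This set occupies at least a fraction $(K+1)^{-nV}$ of the volume of $\mathcal B^V$. So $e^{T(\boldsymbol\mu)}$ is at most $e^\Gamma$ times the average of $\Psi$ over $\mathcal B^V$, and

$$\mathbb Ee^{T(\boldsymbol\mu)}\le e^\Gamma.\tag{8}$$

Markov's inequality gives (ii).

(iii) We first show that, for each fixed $\boldsymbol\mu$ in the relative interior of $\mathcal S_0$ and each real $a$,

$$\Pr\{\hat u<\ell(\hat{\mathbf x},\boldsymbol\mu),\ T(\boldsymbol\mu)\le a\}\le e^a\eta.\tag{9}$$

For each $v$, apply Lemma 4 with $F=\mathcal S_0$ to the set observed under pattern $v$ and $\mathbb Q^*$. This gives $\psi_v$, $\sigma_v$, $\alpha_v$ and $\mathbf c_{0,v}$. Define the distribution

$$\mathbb Q_v(\cdot):=\mathbb E\big\{\mathbb 1\{\sigma_v(\mathcal S)\in\cdot\}/\psi_v(\mathcal S)\big\}+(1-\alpha_v)\mathbb 1\{\mathbf c_{0,v}\in\cdot\}.$$

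By (6), it has mean $\boldsymbol\mu$. So the process that draws $\mathbf c^{(k)}$ from $\mathbb Q_{v_k}$ has stationary mean $\boldsymbol\mu$. The cost vector $\sigma_v(\mathcal S)$ produces the observation $\mathcal S$. Hence the data law of this process is at least the true data law multiplied by $1/\prod_k\psi_{v_k}(\mathcal S_k)$.

Let $\mathbf p$ satisfy (5). Applying the affine function that defines $\psi_v$ to the representation of $\boldsymbol\mu$ in (5) gives $\sum_{k\in\mathcal K_v}p_k\psi_v(\mathcal S_k)\le1$. By AM–GM, $\prod_{k\in\mathcal K_v}K_vp_k\psi_v(\mathcal S_k)\le1$. Therefore $\prod_k\psi_{v_k}(\mathcal S_k)\le e^{T(\boldsymbol\mu)}$. Reliability under the new process now yields (9).

Put $s=\gamma r/3$ and $a=(1-\gamma)r+\Gamma+s+2$. Let $\mathcal E$ be the event that (7) fails and $T(\boldsymbol\mu^*)\le\Gamma+s$. On $\mathcal E$, let $\tilde{\boldsymbol\mu}\in\mathcal M$ attain $U_{\mathcal M}(\hat{\mathbf x})$, and put $\boldsymbol\mu_\gamma=(1-\gamma)\tilde{\boldsymbol\mu}+\gamma\boldsymbol\mu^*$. By convexity, $T(\boldsymbol\mu_\gamma)\le a-1$.

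Take any $\boldsymbol\mu\in(K\boldsymbol\mu_\gamma+\mathcal S_0)/(K+1)$. Scaling the weights in (5) by $K/(K+1)$ shows that $T(\boldsymbol\mu)\le a$. Since (7) fails,

$$\ell(\hat{\mathbf x},\boldsymbol\mu)\ge\ell(\hat{\mathbf x},\boldsymbol\mu_\gamma)-\frac{R(\hat{\mathbf x})}{K+1}>\hat u.$$

So, on $\mathcal E$, the event in (9) occurs for at least a fraction $(K+1)^{-n}$ of the points of $\mathcal S_0$. Averaging (9) uniformly over $\mathcal S_0$ gives

$$\Pr\{\mathcal E\}\le(K+1)^ne^a\eta\le e^{3\Gamma+s-\gamma r}\le e^{-\gamma r/3}.$$

Finally, (8) gives $\Pr\{T(\boldsymbol\mu^*)>\Gamma+s\}\le e^{-\gamma r/3}$. ∎

Theorems 4 and 5 are compatible because the competitors in Theorem 5 must be reliable for a larger class of processes. Unlike (LR), model (EL) is designed for patterns that recur, since $\Gamma$ grows linearly in $V$.

## 5. Conclusions

For finite-valued feedback, a likelihood-ratio ambiguity set gives essentially the best certificate available from incomplete and adaptively collected data once $\ln(1/\eta)\gg\sqrt{Km\ln N}$. In the range of Theorem 3, no model has this property at a threshold of smaller order. The finite-sample guarantee and MILP reformulation of [14] cannot be combined with this statistical efficiency for i.i.d. costs, unless the polynomial hierarchy collapses. For biaffine losses and recurring linear feedback, the three properties can be combined at high confidence if the guarantee must hold for every process with a stationary mean.

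We have not shown that the factor $\gamma^{-3/2}$ in Theorem 1 is optimal. Exact real-valued feedback is treated only in Section 4.2, and feedback chosen with knowledge of the current costs is outside our assumptions. The constants have not been tuned, and a numerical study of both models remains to be done.
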